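# Protecting Every Firm in Establishment Data: The Square Root Threshold and Private Surveys

Claude

*Autonomous unpublished manuscript*

## Abstract

Business statistics are collected from establishments, but the secrets belong to firms, and one firm can own thousands of establishments. Gaussian Establishment Differential Privacy (gedp) surrounds each establishment's value with an uncertainty interval determined by a neighbor function. A firm receives only a group privacy guarantee, which weakens with its number of establishments. In this paper, we ask whether one release can protect the total of *every* possible firm as well as it protects a single establishment of the same size. We show that the square root is the threshold. If the intervals grow faster than $O(\sqrt x)$, then in a large economy no such release estimates establishments better, in the minimax sense, than a guess that ignores the data. For the square root, we give a general construction: simulate a Poisson survey of the workers and run any pure $\varepsilon$-differentially private algorithm on it. We find the best possible Gaussian privacy constant of this construction for every $\varepsilon$, and show that it fails with Gaussian noise in place of pure differential privacy. It answers any number of group-by queries with a leading variance term that does not depend on that number, and its error is locally optimal, up to a polylogarithmic factor, for every workload of group sums.

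## 1 Introduction

Statistical agencies publish employment and wage totals computed from records about *establishments*, which are individual places of business. These records are highly skewed, and the existence of an establishment is usually public. Webb et al. [22] therefore proposed Gaussian Establishment DP (gedp), under which an establishment's value is hard to distinguish from any other value in an *uncertainty interval* around it. They recommend intervals of length about $\sqrt x$ around a value $x$, because an attacker could reach that accuracy anyway by surveying workers.

A competitor, however, is often more interested in a chain than in one of its stores. For a *firm*, meaning a set of establishments with one owner, gedp offers only group privacy [22, §5.5.1]. The difference is real. The probably-no-clipping (pnc) mechanism of [22] can reveal the total of a large chain far more precisely than the value of a single establishment of the same size (Example 5.2).

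This suggests a question. **Can the total of every firm be given its own uncertainty interval, with no loss in the privacy parameter, when the curator does not know who owns what? If so, at what cost in accuracy?** We call this requirement *firm privacy*. Write $\gamma$ for the distance parameter, $\mu$ for the privacy parameter, and $\sigma=\gamma/\mu$. Our contributions are as follows.

- **The square root is the threshold.** For every neighbor function, we determine up to constants the minimax error for establishments of a given size under firm privacy (Theorem 5.3). If the intervals have length $O(\sqrt x)$, the error has a nontrivial bound that is independent of the number of establishments. Otherwise it converges to the error of ignoring the data.

- **Pure person-level DP on a survey gives firm privacy.** Suppose an $\varepsilon$-DP algorithm is run on a Poisson survey of rate $q$. Then any two datasets $x,y$ are indistinguishable with Gaussian DP parameter
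$$2\kappa(\varepsilon)\sqrt q\,\|\sqrt x-\sqrt y\|_2,\qquad \kappa(\varepsilon)=\frac{e^\varepsilon-1}{\sqrt{2(\varepsilon e^\varepsilon-e^\varepsilon+1)}}.$$
The constant is optimal for every $\varepsilon$, and no finite constant works for the Gaussian mechanism (Theorems 6.2 and 6.3). Every pure DP algorithm thus becomes a gedp mechanism, with no clipping and no bound on establishment sizes.

- **The leading error is paid once.** For $m$ group-by queries, a cell with total $X$ gets an unbiased answer of variance at most $6\sigma^2X+70m^2\sigma^4$ (Theorem 7.1). Splitting the budget evenly among $m$ runs of the square root mechanism of [22] gives $4m\sigma^2X+2m^2\sigma^4$.

- **The construction is nearly optimal.** Both terms above are necessary up to constants (Theorem 7.2). For any $d$ group sums, the optimal local error is the error of the survey plus the optimal pure DP error, up to constants and a factor $O(\log^3 d)$ on the second term (Theorem 7.3).

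Section 2 describes the setting, Section 3 gives notation, and Section 4 covers related work. Section 5 defines firm privacy and locates the threshold. Section 6 presents the mechanism, Section 7 studies its accuracy, and Section 8 concludes. Our results are theoretical, and their proofs are in the appendices.

## 2 Background on Firms

Our motivating dataset is the Quarterly Census of Employment and Wages (QCEW), as described in [22]. Location and industry are public, while employment and wages are confidential.

**Dissemination.** The data appear as many overlapping *tables*. A table, or group-by sum query, partitions the establishments by public attributes and reports the total in each cell.

**Ownership.** Firms cut across these cells. A state that publishes its own part of the QCEW may not see the whole of a firm, and acquisitions can create firms that did not exist on the day of publication. We therefore treat every set of establishments as a potential firm.

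## 3 Notation and Background

| Symbol | Meaning |
|---|---|
| $x\in[0,\infty)^n$ | Confidential values of the $n$ establishments |
| $x_F$ | The total $\sum_{j\in F}x_j$ |
| $\sqrt x$ | Coordinatewise square root |
| $\psi,\gamma,\mu$ | Neighbor function, distance parameter, privacy parameter |
| $\sigma$ | $\gamma/\mu$ |
| $\Delta(t)$ | $\psi^{-1}(\psi(t)+\gamma)-t$, the upper half of the uncertainty interval |
| $N_\lambda$ | Vector of independent Poisson$(\lambda_j)$ variables |
| $\Phi,\varphi$ | Standard normal CDF and density |

Public attributes are fixed. We consider one confidential attribute, except in Remark 6.4. We assume $\gamma>0$ and $0<\mu\le\mu_0$ for an arbitrary fixed $\mu_0$. In our error bounds, the constants in $O,\Omega,\Theta$ depend only on $\mu_0$.

Two distributions $P,Q$ are **$\nu$-indistinguishable** if $Q(S)\le\Phi(\Phi^{-1}(P(S))+\nu)$ for every event $S$, and likewise with $P$ and $Q$ exchanged. This is the comparison used by Gaussian DP [8]. Its parameters add along a chain of distributions.

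**Definition 3.1 (gedp [22]).** A *neighbor function* is a continuous, strictly increasing, concave $\psi:[0,\infty)\to\mathbb R$ such that $\psi\circ\exp$ is convex. A mechanism $\mathcal M$ satisfies $\mu$-gedp if $\mathcal M(x)$ and $\mathcal M(y)$ are $\mu$-indistinguishable whenever $x,y$ differ in one coordinate $j$ and $|\psi(x_j)-\psi(y_j)|\le\gamma$.

Convexity of $\psi\circ\exp$ makes $\psi$ unbounded, so $\Delta$ is well defined. It also implies that
$$t\mapsto\psi(t)-\psi(\rho t)\ \text{ is nondecreasing for each }\rho\in[0,1].\tag{1}$$
Concavity of $\psi$ makes $\Delta$ nondecreasing.

The **square root mechanism** [22] releases $\sqrt{x_G}+N(0,\sigma^2)$, independently for each cell $G$ of a table. Squaring and subtracting $\sigma^2$ gives an unbiased estimate of $x_G$ with variance $4\sigma^2x_G+2\sigma^4$.

An algorithm $\mathcal A$ on count vectors $k\in\mathbb Z_{\ge0}^n$ is (pure) **$\varepsilon$-DP** [9] if changing one count by one changes the probability of any event by a factor of at most $e^\varepsilon$.

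By Blackwell's theorem, a $\nu$-indistinguishable pair is a postprocessing of the pair $N(0,1),N(\nu,1)$ [8]. Data processing gives the following standard facts.

**Lemma 3.2.** If $P,Q$ are $\nu$-indistinguishable, then $\mathrm{KL}(Q\|P)\le\nu^2/2$, $\chi^2(Q\|P)\le e^{\nu^2}-1$, and $\int\min(dP,dQ)\ge2\Phi(-\nu/2)$. Hence, for any statistic $T$ and numbers $a,b$,
$$E_P|T-a|+E_Q|T-b|\ge2\Phi(-\nu/2)\,|a-b|,$$
$$E_P(T-a)^2+E_Q(T-b)^2\ge\Phi(-\nu/2)\,(a-b)^2.$$

## 4 Related Work

Formal privacy for establishments was studied by Haney et al. [15], Seeman et al. [21] and Finley et al. [11]. The work of Webb et al. [22], which builds on metric DP [7], is closest to ours. We keep their intervals and their accounting, and enlarge their neighbor relation. They use a survey to motivate the square root, whereas we use one as a mechanism. Fitzsimons [12] studies budgets that improve with the count in fixed disjoint groups. He shows that Gaussian noise with count-dependent variance fails concentrated DP because of its tails, and the failure in Theorem 6.3 is also a tail effect.

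Combining sampling with DP is an old idea. It appears in zero-knowledge privacy [14] and in privacy amplification [3]. Ganesh [13], Schuchardt et al. [20] and Jiang et al. [17] analyze groups of $k$ records under subsampling. Their bounds hold for arbitrary records and grow without limit in $k$. They do not give gedp, where $k$ is of order $\gamma\sqrt{x_j}$ and $x_j$ is unbounded. Our bound uses the fact that the changed workers are interchangeable with the $x_j$ others.

That the square root makes Poisson variables approximately Gaussian is classical [1], but Gaussian DP requires control of arbitrarily unlikely events. Our main lemma is a Poisson version of the reverse Bobkov inequality of Barthe and Maurey [4], and its proof adapts their interpolation and that of Bakry and Ledoux [2]. Bobkov and Ledoux [6] showed, for logarithmic Sobolev inequalities, that Poisson measures behave like Gaussian ones on functions with bounded differences. To our knowledge, the inequality in Lemma B.1, its sharp constant, and its privacy consequence are new.

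Our lower bounds adapt the correlation statistic of tracing attacks [10] and the packing argument of Hardt and Talwar [16]. Nearly optimal pure DP algorithms for linear queries are due to [16] and Bhaskara et al. [5].

## 5 Confidentiality for Firms

### 5.1 A Security Model for Firms

The attacker picks a set $F$ of establishments and tries to locate $x_F$ within its uncertainty interval. To prevent this, each value in the interval should be the firm's total in some indistinguishable dataset. We use the dataset in which the whole firm is proportionally larger or smaller.

**Definition 5.1 (Firm privacy).** Datasets $x,y$ are *firm neighbors* if there are a set $F$ and a number $\rho\in[0,1]$ such that

- one dataset is obtained from the other by multiplying its entries in $F$ by $\rho$, and
- $|\psi(x_F)-\psi(y_F)|\le\gamma$.

A mechanism is *$\mu$-firm-private* if its outputs on any two firm neighbors are $\mu$-indistinguishable.

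Restricting to $|F|=1$ gives exactly gedp. Postprocessing and composition work as in Gaussian DP. We do not protect arbitrary redistributions of a firm's total, since that would make $(t,0)$ and $(0,t)$ neighbors for every $t$.

**Example 5.2.** Let $\psi=\sqrt{\ \cdot\ }$. Suppose the data consist of one cell and one firm, with $n$ establishments of value 1. Shrinking the firm to total $(\sqrt n-\gamma)^2$ gives a firm neighbor and changes the total by about $2\gamma\sqrt n$.

Run the pnc mechanism [22, §6.2] with any fixed budgets and confidence parameter. On either dataset, with probability tending to 1, its clipping level lies above all the values and is $O(\log n)$. Its noise then has standard deviation $O(\sqrt{\log n})$. A threshold test therefore separates the two datasets with error tending to 0.

### 5.2 Choices of $\psi$

We measure what firm privacy leaves of the identity query when all establishments have size about $u>0$. Let
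$$R_n(u)=\inf_{\mathcal M}\ \sup_{x\in[u/2,u]^n}\ \max_j\ E|\mathcal M_j(x)-x_j|,$$
where $\mathcal M$ ranges over $\mu$-firm-private mechanisms on $[0,\infty)^n$. Always answering $3u/4$ shows that $R_n(u)\le u/4$.

**Theorem 5.3.** For every neighbor function,
$$R_n(u)=\Theta\left(\min\left\{u,\ \max_{1\le\ell\le n}\frac{\Delta(\ell u)}{\mu\sqrt\ell}\right\}\right).$$

The term $\ell=1$ is the cost of protecting establishments. Whether larger firms add to it depends on how $\Delta$ compares with the square root.

**Corollary 5.4.**

1. If $\limsup_{t\to\infty}\Delta(t)/\sqrt t<\infty$, there is a $\gamma'$, independent of $n$, such that firm privacy for $(\sqrt{\ \cdot\ },\gamma')$ implies firm privacy for $(\psi,\gamma)$ with the same $\mu$.
2. Otherwise, $R_n(u)\to u/4$ as $n\to\infty$, for every $u$. For $\psi(t)=\log(1+t)$,
$$R_n(u)\ge\frac u4\left(1-\frac{\mu\lceil1/\gamma\rceil}{\sqrt n}\right).$$

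For instance, take the logarithm with $\gamma=0.1$, $\mu=1$ and a million establishments. No firm-private mechanism improves on the constant answer by more than 1%. The traditional goal of constant relative error therefore cannot usefully be extended to all firms. Up to the choice of $\gamma$, the square root is the strongest protection that can.

### 5.3 A Sufficient Condition

From now on, $\psi=\sqrt{\ \cdot\ }$.

**Definition 5.5.** A mechanism $\mathcal M$ is *$\sigma$-Hellinger-private* if $\mathcal M(x)$ and $\mathcal M(y)$ are $(\|\sqrt x-\sqrt y\|_2/\sigma)$-indistinguishable for all $x,y$.

**Lemma 5.6.** A $\sigma$-Hellinger-private mechanism is $\mu$-firm-private for every $\gamma,\mu$ with $\gamma/\mu=\sigma$. The square root mechanism for one table is $\sigma$-Hellinger-private.

Our mechanisms satisfy this stronger condition, which also covers non-proportional changes. Our lower bounds assume only Definition 5.1 unless stated otherwise.

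## 6 Mechanisms for Firm Privacy

In the survey of [22, §5.1], an attacker samples people with replacement and asks where they work. If the sample size is Poisson, the counts for different establishments are independent Poisson variables. We let the curator simulate this survey and keep the sample secret.

**Definition 6.1 (Survey mechanism).** Given a rate $q>0$ and an algorithm $\mathcal A$, draw $k_j\sim\mathrm{Poisson}(qx_j)$ independently and release $\mathcal A(k)$.

The values $x_j$ need not be integers, and $q$ may exceed 1.

**Theorem 6.2.** Let $\mathcal A$ be $\varepsilon$-DP, with $\varepsilon>0$. For all $\lambda,\lambda'\in[0,\infty)^n$, the outputs $\mathcal A(N_\lambda)$ and $\mathcal A(N_{\lambda'})$ are $2\kappa(\varepsilon)\|\sqrt\lambda-\sqrt{\lambda'}\|_2$-indistinguishable. In particular, the survey mechanism with
$$q=\frac1{4\kappa(\varepsilon)^2\sigma^2}\tag{2}$$
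is $\sigma$-Hellinger-private, so it is $\mu$-firm-private and satisfies $\mu$-gedp. Moreover,
$$1\le\kappa(\varepsilon)^2\le1+(e^\varepsilon-1)/3.$$

The constant does not depend on $n$, on the data, or on the output space of $\mathcal A$. It is also small: for $\varepsilon=0.1,\ 0.5,\ 1,\ 2$, it is about $1.02,\ 1.09,\ 1.22,\ 1.56$.

The two steps have different jobs. Sampling hides a change of order $\sqrt{x_j}$ from tests based on typical outcomes. Far in the tail, however, the Poisson distribution reveals more than a Gaussian would. Pure DP limits how sharply an output can depend on the counts, and so limits what a test can extract from that tail. The next result shows that Theorem 6.2 measures this effect exactly.

**Theorem 6.3.** Fix $q,\gamma>0$ and $n=1$, and consider the survey mechanism with $\mathcal A(k)=k+Z$.

1. If $Z$ is Laplace with scale $1/\varepsilon$, the smallest $\mu$ for which it satisfies $\mu$-gedp is exactly $2\kappa(\varepsilon)\sqrt q\,\gamma$.
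2. If $Z$ is a centered Gaussian of any variance, or $Z=0$, it does not satisfy $\mu$-gedp for any finite $\mu$.

Thus a guarantee in Gaussian DP is obtained here from Laplace noise, and cannot be obtained from Gaussian noise.

**Remark 6.4.** With several confidential attributes, use one count for each establishment and attribute, and a rate $q_i$ for attribute $i$. By Theorem 6.2, simultaneous changes within distances $\gamma_i$ are protected with $\mu=2\kappa(\varepsilon)(\sum_iq_i\gamma_i^2)^{1/2}$.

## 7 Accuracy for Group-By Queries

### 7.1 Many Tables

**Theorem 7.1.** Given $m$ tables, run the survey with rate (2). For each cell $G$, release $(k_G+Z_G)/q$, where the $Z_G$ are independent Laplace variables of scale $m/\varepsilon$. This mechanism is $\sigma$-Hellinger-private. Each answer is unbiased and has variance
$$4\kappa(\varepsilon)^2\sigma^2x_G+\frac{32\kappa(\varepsilon)^4}{\varepsilon^2}\,m^2\sigma^4.$$

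The table below compares this with two ways of using the square root mechanism. All three are $\sigma$-Hellinger-private, and the variances are before any least squares postprocessing.

| Method | Variance in cell $G$ |
|---|---|
| Square root mechanism, budget split evenly over $m$ tables | $4m\sigma^2x_G+2m^2\sigma^4$ |
| Square root mechanism on the identity query, then summed | $4\sigma^2x_G+2\lvert G\rvert\sigma^4$ |
| Survey mechanism with $\varepsilon=1$ | at most $6\sigma^2x_G+70m^2\sigma^4$ |

The survey mechanism has neither the factor $m$ on $x_G$ nor the dependence on the number of establishments in the cell.

A constant answer is exact on one dataset, so a lower bound for biased mechanisms must consider nearby datasets. Let $\Gamma(x)$ be the law of a dataset with independent Gamma entries $y_j$ of shape $x_j/\sigma^2$ and scale $\sigma^2$, where $y_j=0$ if $x_j=0$. Each $y_j$ has mean $x_j$ and standard deviation $\sigma\sqrt{x_j}$. Averaging over $\Gamma(x)$ leaves the three variances above unchanged.

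**Theorem 7.2.** Let $\mathcal M$ be $\mu$-firm-private, and let $\mathcal M_G$ be its estimate of the total of a set $G$.

1. For every $x$ and $G$, we have $E_{y\sim\Gamma(x)}E(\mathcal M_G(y)-y_G)^2=\Omega(\sigma^2x_G)$.
2. If $\mathcal M_G$ is unbiased, then for every $x$,
$$\operatorname{Var}\mathcal M_G(x)\ge\frac{\mu^2}{e^{\mu^2}-1}\cdot4\sigma^2x_G.$$
If $\mathcal M$ is also $\sigma$-Hellinger-private, the variance is at least $4\sigma^2x_G$.
3. For every $m$ there are $m$ tables on $2^m$ establishments such that every such $\mathcal M$ has mean squared error $\Omega(m^2\sigma^4)$ in some cell, on some dataset with total at most $m\sigma^2$.

Since $\kappa(\varepsilon)\to1$ as $\varepsilon\to0$, the leading constant in Theorem 7.1 approaches the best possible one for unbiased Hellinger-private mechanisms.

Part 1 has two further consequences. First, the accuracy of the pnc mechanism on large cells of small establishments is incompatible with firm privacy. Second, if a cell's average establishment is at least $\sigma^2$, summing the identity query is already optimal there up to a constant. The survey mechanism gains over that method on cells with many smaller establishments.

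### 7.2 Arbitrary Workloads

Let $G_1,\dots,G_d$ be nonempty sets of establishments, with incidence matrix $W\in\{0,1\}^{d\times n}$. The optimal error under pure DP is
$$\mathrm{opt}(W)=\inf_{\mathcal A\text{ is }1\text{-DP}}\ \sup_{k\in\mathbb Z_{\ge0}^n}E\|\mathcal A(k)-Wk\|_2^2.$$
Write $\mathrm{err}_{\mathcal M}(x)=E\|\mathcal M(x)-Wx\|_2^2$. Define the error of $\mathcal M$ near $x$ as
$$\mathrm{err}^*_{\mathcal M}(x)=\max\Big\{E_{y\sim\Gamma(x)}\mathrm{err}_{\mathcal M}(y),\ \sup_{v\ge0,\ \|v\|_1\le d\sigma^2}\mathrm{err}_{\mathcal M}(x+v)\Big\}.$$

**Theorem 7.3.** For every $W$ there is a $\sigma$-Hellinger-private survey mechanism $\mathcal S$ such that, for all $x$,
$$\mathrm{err}_{\mathcal S}(x)=O\Big(\sigma^2\sum_ix_{G_i}+\sigma^4\,\mathrm{opt}(W)\Big).$$
Every $\mu$-firm-private mechanism $\mathcal M$ satisfies, for all $x$,
$$\mathrm{err}^*_{\mathcal M}(x)=\Omega\Big(\sigma^2\sum_ix_{G_i}+\frac{\sigma^4\,\mathrm{opt}(W)}{\log^3(2d)}\Big).$$

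Up to the logarithmic factor, designing a firm-private mechanism for a workload therefore reduces to designing a person-level pure DP algorithm for it.

## 8 Conclusions and Future Work

We showed that uncertainty intervals can usefully be extended from establishments to all firms exactly when they grow no faster than the square root. At that threshold, a simulated survey followed by pure DP provides the protection, with a sharp privacy constant and nearly optimal accuracy.

We do not know the best logarithmic factor in Theorem 7.3, and we have not optimized the constants in the lower bounds. Our proof of Theorem 6.2 uses Poisson counts. An analogue for sampling without replacement would extend it to more of the surveys that agencies already conduct.

## A Proofs from Section 5

### Proof of Theorem 5.3

*Upper bound.* Let $\Lambda=\max_{\ell\le n}\Delta(\ell u)/\sqrt\ell$, and let $\Pi$ clip a number to $[u/2,u]$. Release $\Pi(x_j)+N(0,4\Lambda^2/\mu^2)$ independently for each $j$. On $[u/2,u]^n$, the expected absolute error is at most $2\Lambda/\mu$.

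To check privacy, let $x,y$ be firm neighbors with $x=\rho y$ on $F$. Suppose their clipped values differ in $\ell\ge1$ coordinates. Each of these coordinates has $y_j>u/2$, so $y_F\ge t:=\ell u/2$. By (1), $\psi(t)-\psi(\rho t)\le\gamma$. Hence
$$(1-\rho)t\le\Delta(\rho t)\le\Delta(\ell u).$$
In each of these coordinates $\Pi(\rho y_j)\ge\rho\,\Pi(y_j)$, so the clipped value changes by at most $(1-\rho)u$. The $\ell_2$ change is therefore at most $\sqrt\ell\,(1-\rho)u\le2\Lambda$, and the outputs are $\mu$-indistinguishable. Together with $R_n(u)\le u/4$, this proves the upper bound.

*Lower bound.* Let $\mathcal M$ be firm-private, with worst-case error $R$ on $[u/2,u]^n$. Fix $\ell\le n$, hold the coordinates after the first $\ell$ at $u$, and put $\delta=\Delta(\ell u)/(\ell u)$. For an integer $L\ge1$, set
$$c=\min\{1+\delta,\ 2^{1/L}\},\qquad a=uc^{-L}\ge u/2.$$
Then
$$u-a=a(c^L-1)\ge\tfrac u2\min\{L\delta,1\}.\tag{3}$$
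By (1), multiplying a firm of total at most $\ell u$ by $c$ produces a firm neighbor.

For each $j\le\ell$, independently draw $k_j$ uniformly from $\{0,\dots,L-1\}$ and a uniform sign $s_j$. Put $x_j=ac^{k_j}$. Obtain $y$ by multiplying the firm $\{j:s_j=1\}$ by $c$. Both datasets lie in $[u/2,u]^n$, and they are firm neighbors. By Lemma 3.2, the law of $(x,s,\mathcal M(y))$ has KL divergence at most $\mu^2/2$ from that of $(x,s,\mathcal M(x))$.

Clip the $j$th output to $[a,u]$ and map this interval increasingly and affinely onto $[-1,1]$. Call the result $T_j$, and let $S=\sum_{j\le\ell}s_jT_j$. On input $x$ the signs are independent of the output, so $Ee^{\theta S}\le e^{\theta^2\ell/2}$. On input $y$, the variational formula for KL divergence then gives $\theta\,ES\le\mu^2/2+\theta^2\ell/2$. Taking $\theta=\mu/\sqrt\ell$ yields $ES\le\mu\sqrt\ell$.

We now bound the same expectation from below. Given $y$, the output is independent of the signs. Also, $E[s_j\mid y]$ equals $1$ if $y_j=u$, equals $-1$ if $y_j=a$, and is $0$ otherwise. Each endpoint has probability $1/(2L)$. Thus
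$$ES=\frac1{2L}\sum_{j\le\ell}\big(E[T_j\mid y_j=u]-E[T_j\mid y_j=a]\big)\ge\frac\ell L\Big(1-\frac{2R}{u-a}\Big).$$
Combining the two bounds,
$$R\ge\frac{u-a}2\Big(1-\frac{\mu L}{\sqrt\ell}\Big).\tag{4}$$

If $\sqrt\ell\ge2\mu$, take $L=\lfloor\sqrt\ell/(2\mu)\rfloor$. Then (4) gives $R\ge(u-a)/4$. If $\sqrt\ell<2\mu$, take $L=1$. The datasets whose first $\ell$ entries are all $a$ or all $u$ are then firm neighbors, and Lemma 3.2 gives $R\ge\Phi(-\mu_0/2)(u-a)$. In both cases $L\ge\sqrt\ell/(4\mu)$, so (3) gives
$$R=\Omega\big(\min\{u,\ \Delta(\ell u)/(\mu\sqrt\ell)\}\big).$$
Maximizing over $\ell$ completes the proof. ∎

### Proof of Corollary 5.4

In the first case, $\Delta$ is nondecreasing and grows at most like $\sqrt t$. So there is a $\gamma'$ with $t+\Delta(t)\le(\sqrt t+\gamma')^2$ for all $t\ge0$. Firm neighbors for $(\psi,\gamma)$ are then firm neighbors for $(\sqrt{\ \cdot\ },\gamma')$.

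In the second case, take $L=\lceil1/\delta\rceil$ in (4). Then $(1+\delta)^L\ge2$, so $a=u/2$ and
$$R_n(u)\ge\frac u4\Big(1-\frac{\mu\lceil1/\delta\rceil}{\sqrt\ell}\Big)\qquad\text{for all }\ell\le n.$$
By monotonicity of $\Delta$, the quantity $\delta\sqrt\ell=\Delta(\ell u)/(u\sqrt\ell)$ tends to infinity along some sequence of integers $\ell$. This proves the limit. For $\psi(t)=\log(1+t)$ we have $\Delta(t)=(e^\gamma-1)(1+t)$, so $\delta\ge\gamma$. Take $\ell=n$. ∎

### Proof of Lemma 5.6

If $y=\rho x$ on $F$ and $y=x$ elsewhere, then
$$\|\sqrt x-\sqrt y\|_2=(1-\sqrt\rho)\sqrt{x_F}=\sqrt{x_F}-\sqrt{y_F}.$$
This proves the first claim. For any $x,y$, the reverse triangle inequality gives $(\sqrt{x_G}-\sqrt{y_G})^2\le\sum_{j\in G}(\sqrt{x_j}-\sqrt{y_j})^2$. Summing over the cells of a table proves the second. ∎

## B Proofs from Section 6

Write $\beta=e^\varepsilon-1$, $H=\varepsilon e^\varepsilon-\beta$, and $\kappa=\kappa(\varepsilon)=\beta/\sqrt{2H}$. Direct integration gives
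$$\int_0^1\frac{2(1-s)}{1+s\beta}\,ds=\frac{2H}{\beta^2}=\frac1{\kappa^2}.\tag{5}$$
Let $I=\varphi\circ\Phi^{-1}$. It satisfies $I(0)=0$ and $I(p)=I(1-p)$. On $(0,1)$ it satisfies $I''=-1/I$, so it is concave. For a function $g$ on $\mathbb Z_{\ge0}^n$, write $D_jg(k)=g(k+e_j)-g(k)$.

**Lemma B.1.** Let $\eta>0$, and let $g:\mathbb Z_{\ge0}^n\to[\eta,1-\eta]$ satisfy
$$-\beta(1-g)\le D_jg\le\beta g\qquad\text{for all }j.\tag{6}$$
Then, for every $\lambda\in[0,\infty)^n$,
$$\big(E\,I(g(N_\lambda))\big)^2+\frac1{\kappa^2}\sum_j\lambda_j\big(E\,D_jg(N_\lambda)\big)^2\le I\big(E\,g(N_\lambda)\big)^2.$$

*Proof.* We first bound the effect of one jump. Let $p,p+\delta\in(0,1)$ with $-\beta(1-p)\le\delta\le\beta p$. We claim that
$$I(p+s\delta)\le(1+s\beta)I(p)\qquad\text{for }s\in[0,1].$$
For $\delta\ge0$, this holds because $I(p)/p$ is nonincreasing. For $\delta<0$, apply the same argument to $1-p$. Taylor's formula and (5) now give
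$$I(p+\delta)-I(p)-I'(p)\delta=-\delta^2\int_0^1\frac{1-s}{I(p+s\delta)}\,ds\le-\frac{\delta^2}{2\kappa^2I(p)}.\tag{7}$$

Next we interpolate. Let $P_tf(k)=Ef(k+N_{t\lambda})$. This is the semigroup generated by $\mathcal L=\sum_j\lambda_jD_j$, which is a bounded operator on bounded functions. It commutes with every $D_j$. For $t\in[0,1]$, put
$$g_t=P_{1-t}\,g,\qquad A(t)=P_t\big[I(g_t)\big](0).$$
Each $g_t$ is an average of translates of $g$. It therefore takes values in $[\eta,1-\eta]$ and satisfies (6). Since $I$ is smooth on that interval, we can differentiate and apply (7):
$$\begin{aligned}
A'(t)&=P_t\big[\mathcal LI(g_t)-I'(g_t)\mathcal Lg_t\big](0)\\
&=\sum_j\lambda_jP_t\big[I(g_t+D_jg_t)-I(g_t)-I'(g_t)D_jg_t\big](0)\\
&\le-\frac1{2\kappa^2}\sum_j\lambda_jP_t\Big[\frac{(D_jg_t)^2}{I(g_t)}\Big](0).
\end{aligned}$$
By Cauchy–Schwarz, the last expectation is at least $(P_tD_jg_t(0))^2/A(t)$. Moreover, $P_tD_jg_t(0)=P_1D_jg(0)=E\,D_jg(N_\lambda)$, which does not depend on $t$. Therefore
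$$(A^2)'(t)\le-\frac1{\kappa^2}\sum_j\lambda_j\big(E\,D_jg(N_\lambda)\big)^2.$$
Integrate over $[0,1]$, using $A(0)=I(E\,g(N_\lambda))$ and $A(1)=E\,I(g(N_\lambda))$. ∎

### Proof of Theorem 6.2

Fix an event $S$ and $\eta\in(0,1/2)$, and let
$$g(k)=\eta+(1-2\eta)P(\mathcal A(k)\in S).$$
Applying $\varepsilon$-DP to $S$ and to its complement gives (6).

Let $p(\lambda)=E\,g(N_\lambda)$. Differentiating the Poisson series gives $\partial_jp(\lambda)=E\,D_jg(N_\lambda)$. Define $f(\theta)=\Phi^{-1}(p(\theta_1^2,\dots,\theta_n^2))$. Since $(\Phi^{-1})'=1/I$, Lemma B.1 gives, at $\lambda_j=\theta_j^2$,
$$\|\nabla f(\theta)\|_2^2=\frac{4\sum_j\lambda_j(\partial_jp(\lambda))^2}{I(p(\lambda))^2}\le4\kappa^2.$$
Hence
$$p(\lambda')\le\Phi\big(\Phi^{-1}(p(\lambda))+2\kappa\|\sqrt\lambda-\sqrt{\lambda'}\|_2\big).$$
Letting $\eta\to0$ proves the first claim. The second follows by taking $\lambda=qx$ and $\lambda'=qy$ and applying Lemma 5.6.

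Finally, $2(1-s)$ is a probability density on $[0,1]$ with mean $1/3$. So (5) and Jensen's inequality give $1/(1+\beta/3)\le\kappa^{-2}\le1$. ∎

### Proof of Theorem 6.3

Suppose $Z$ is symmetric and $P(Z\ge s)\le Ce^{-\varepsilon s}$ for all real $s$. We show that $\mu$-gedp forces $\mu\ge2\kappa(\varepsilon)\sqrt q\,\gamma$.

For a large integer $t$, let $\lambda'=te^{-\varepsilon}$ and $\sqrt\lambda=\sqrt{\lambda'}-\sqrt q\,\gamma$. The datasets $\lambda/q$ and $\lambda'/q$ are neighbors. Let $p$ and $p'$ be their respective probabilities of producing an output of at least $t$. Since $Ee^{\varepsilon N_\lambda}=e^{\beta\lambda}$ and $\varepsilon t=(H+\beta)\lambda'$,
$$p\le Ce^{\beta\lambda-\varepsilon t}=Ce^{-H\lambda'-\beta(\lambda'-\lambda)}.$$
By symmetry of $Z$ and the bound $t!\le e\sqrt t\,(t/e)^t$,
$$p'\ge\tfrac12P(N_{\lambda'}=t)\ge\frac{e^{-H\lambda'}}{2e\sqrt t}.$$
As $r\to0$, we have $\Phi^{-1}(r)=-\sqrt{2\log(1/r)}+o(1)$. It follows that, as $t\to\infty$,
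$$\mu\ge\Phi^{-1}(p')-\Phi^{-1}(p)\ge\sqrt{2H\lambda'+2\beta(\lambda'-\lambda)}-\sqrt{2H\lambda'}-o(1).$$
Since $\lambda'-\lambda=2\gamma\sqrt{q\lambda'}-q\gamma^2$, the right side tends to $2\gamma\sqrt q\,\beta/\sqrt{2H}=2\kappa(\varepsilon)\sqrt q\,\gamma$.

Laplace noise of scale $1/\varepsilon$ satisfies the tail assumption, and Theorem 6.2 supplies the matching upper bound. Gaussian noise and $Z=0$ satisfy the assumption for every $\varepsilon$, with $C$ depending on $\varepsilon$. Since $\kappa(\varepsilon)\to\infty$ as $\varepsilon\to\infty$, no finite $\mu$ works for them. ∎

## C Proofs from Section 7

### Proof of Theorem 7.1

Changing one count by one changes $m$ cell counts by one. The Laplace step is therefore $\varepsilon$-DP, and Theorem 6.2 applies. Since $k_G\sim\mathrm{Poisson}(qx_G)$, the answer has mean $x_G$ and variance $x_G/q+2m^2/(\varepsilon q)^2$. Substitute (2). ∎

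### Two Lemmas for the Lower Bounds

In both lemmas, $\mathcal M$ is $\mu$-firm-private.

**Lemma C.1.** Let $y$ be obtained from $x$ by multiplying the entries in $F$ by $\rho\in[0,1]$. If $\sqrt{x_F}-\sqrt{y_F}\le t\sigma$, then $\mathcal M(x)$ and $\mathcal M(y)$ are $(t+\mu)$-indistinguishable.

*Proof.* Split the rescaling into $\lceil t/\mu\rceil$ steps, each changing the square root of the firm's total by at most $\gamma$. The parameters add to at most $t+\mu$. ∎

Let $w_j$ be the columns of $W$, let $W_J$ be the submatrix with columns in $J$, and let $B_1$ be the $\ell_1$ unit ball.

**Lemma C.2.** Suppose $x_j\le\sigma^2$ for all $j\in J$. Let $\Pi$ be an orthogonal projection of $\mathbb R^d$ of rank $k\ge1$, and put $\omega=\mathrm{vol}_k(\Pi W_JB_1)^{1/k}$. Then there is a $v\ge0$ with $\|v\|_1\le k\sigma^2$ such that
$$\mathrm{err}_{\mathcal M}(x+v)=\Omega(\sigma^4k^3\omega^2).$$

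*Proof.* Assume $\omega>0$. Let $K$ be the convex hull of $0$ and the points $\Pi w_j$ for $j\in J$. Then $\Pi W_JB_1\subseteq K-K$. The Rogers–Shephard inequality [19] states that $\mathrm{vol}_k(K-K)\le\binom{2k}k\mathrm{vol}_k(K)$. Hence $\mathrm{vol}_k(K)\ge(\omega/4)^k$.

Set
$$C=4+2\mu_0,\qquad A=2e^{C^2},\qquad r=\frac{k^{3/2}\sigma^2\omega}{20A}.$$
A $k$-dimensional ball of radius $r$ has volume at most $(5r/\sqrt k)^k$. A maximal $r$-separated subset of $k\sigma^2K$ therefore has at least $A^k$ points.

By Carathéodory's theorem, each of these points equals $\Pi Wv$ for some $v\ge0$ with $\|v\|_1\le k\sigma^2$, whose support $F\subseteq J$ has at most $k+1$ elements. Setting the entries in $F$ to zero takes $x$ and $x+v$ to the same dataset. Their totals on $F$ are at most $(k+1)\sigma^2$ and $(2k+1)\sigma^2$. By Lemma C.1, their outputs are indistinguishable with parameter
$$\sqrt{k+1}+\sqrt{2k+1}+2\mu\le C\sqrt k.$$

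Suppose $\mathrm{err}_{\mathcal M}(x+v)\le r^2/8$ for all these $v$. By Markov's inequality, $\Pi\mathcal M(x+v)$ lies in the open ball of radius $r/2$ about $\Pi W(x+v)$ with probability at least $1/2$. So $\Pi\mathcal M(x)$ lies in that ball with probability at least $\Phi(-C\sqrt k)\ge e^{-C^2k}$. Here we used $\Phi(-\nu)\ge\varphi(\nu+1)\ge e^{-\nu^2}$ for $\nu\ge4$.

The balls are disjoint, which gives $1\ge A^ke^{-C^2k}=2^k$, a contradiction. ∎

### Proof of Theorem 7.2

*Part 1.* Assume $a=x_G/\sigma^2>0$. Under $\Gamma(x)$, the variable $T=y_G/\sigma^2$ has density $f(t)=t^{a-1}e^{-t}/\Gamma(a)$. It is independent of the proportions $(y_j/y_G)_{j\in G}$ and of the entries outside $G$. Condition on those, so that changing $T$ rescales the firm $G$. Let $\sigma^4r(t)$ be the mean squared error when $T=t$. It suffices to show $E\,r(T)=\Omega(a)$.

Let $c>1$, and let $B$ be an interval on which $\sqrt{ct}-\sqrt t\le2$. By Lemmas C.1 and 3.2,
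$$r(t)+r(ct)\ge\Phi(-1-\mu_0/2)\,(c-1)^2t^2\qquad(t\in B).$$
Also, $2E\,r(T)=\int[r(t)f(t)+r(ct)\,cf(ct)]\,dt$ and $cf(ct)=c^ae^{-(c-1)t}f(t)$. Therefore
$$2E\,r(T)\ge\Phi(-1-\mu_0/2)\int_B(c-1)^2t^2\min\{1,c^ae^{-(c-1)t}\}f(t)\,dt.\tag{8}$$

If $a\ge1$, take $c=1+a^{-1/2}$ and $B=[a/2,\ a+4\sqrt a]$. On $B$ we have $\sqrt{ct}-\sqrt t\le\sqrt5/2$ and $(c-1)^2t^2\ge a/4$. The inequality $\log(1+s)\ge s-s^2/2$ gives $c^ae^{-(c-1)t}\ge e^{-9/2}$ there. Paley–Zygmund gives $P(T\ge a/2)\ge1/8$, and Chebyshev gives $P(T>a+4\sqrt a)\le1/16$. So $P(T\in B)\ge1/16$, and (8) is $\Omega(a)$.

If $a<1$, take $c=2$ and $B=[1,2]$. On $B$ we have $\sqrt{2t}-\sqrt t<1$ and $c^ae^{-t}\ge e^{-2}$. Since $\Gamma(a)\le1/a$, we also have $f(t)\ge ae^{-2}/2$ there. Again (8) is $\Omega(a)$.

*Part 2.* Assume $x_G>0$, and rescale $G$ to total $(\sqrt{x_G}+\gamma)^2$. The mean of $\mathcal M_G$ increases by at least $2\gamma\sqrt{x_G}$. Cauchy–Schwarz and the $\chi^2$ bound of Lemma 3.2 (the Hammersley–Chapman–Robbins argument) give
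$$4\gamma^2x_G\le(e^{\mu^2}-1)\operatorname{Var}\mathcal M_G(x).$$
Under Hellinger privacy, this holds for every $\mu>0$ with $\gamma=\sigma\mu$. Let $\mu\to0$.

*Part 3.* Take one establishment for each vector of $m$ binary public attributes. Table $i$ groups by attribute $i$, so there are $2m$ cells. Let $\Pi$ keep the $m$ cells in which an attribute equals 1. Then $\Pi WB_1\supseteq[0,1]^m$. Lemma C.2 at $x=0$ gives total error $\Omega(\sigma^4m^3)$ on a dataset with total at most $m\sigma^2$. Some cell has at least a $1/(2m)$ share of this error. ∎

### Proof of Theorem 7.3

*Upper bound.* Choose a 1-DP algorithm $\mathcal A$ with worst-case mean squared error at most $2\,\mathrm{opt}(W)$. Release $\mathcal A(k)/q$, with $q$ given by (2) for $\varepsilon=1$. Privacy follows from Theorem 6.2. For accuracy,
$$\mathrm{err}_{\mathcal S}(x)\le2E\|Wk/q-Wx\|_2^2+\frac{4\,\mathrm{opt}(W)}{q^2}=\frac2q\sum_ix_{G_i}+\frac{4\,\mathrm{opt}(W)}{q^2}.$$

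*Lower bound.* For a matrix $U$ with $d$ rows, let
$$V(U)=\sup_{k,\Pi}\ k^3\,\mathrm{vol}_k(\Pi UB_1)^{2/k},$$
where $\Pi$ ranges over orthogonal projections of rank $k$, for $1\le k\le d$. We use the following result of Hardt and Talwar [16, Theorem 1.5]. They assumed the hyperplane conjecture, which has since been proved by Klartag and Lehec [18].

> For every $U$ and $\varepsilon>0$, there is an $\varepsilon$-DP algorithm for the queries $U$ whose expected Euclidean error on every input is $O(\varepsilon^{-1}\log^{3/2}(2d)\sqrt{V(U)})$.

We convert this to squared error by the usual median trick. Run the algorithm five times with $\varepsilon=1/5$, and let $\alpha$ bound the expected error of one run. Output the answer that is the center of the smallest ball containing three of the five answers. If three runs have error at most $t$, this output has error at most $3t$. Its error thus exceeds $3t$ with probability at most $10(\alpha/t)^3$. Integrating gives
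$$\mathrm{opt}(U)=O\big(\log^3(2d)\,V(U)\big).\tag{9}$$

Now fix $x$ and let $J=\{j:x_j\le\sigma^2\}$. One 1-DP algorithm for $W$ answers $W_J$ on the coordinates in $J$, and adds independent Laplace noise of scale 1 to each remaining coordinate. Hence
$$\mathrm{opt}(W)\le\mathrm{opt}(W_J)+2\sum_{j\notin J}\|w_j\|_2^2\le\mathrm{opt}(W_J)+\frac2{\sigma^2}\sum_ix_{G_i},\tag{10}$$
where we used $\sum_jx_j\|w_j\|_2^2=\sum_ix_{G_i}$.

Theorem 7.2(1), summed over the $d$ sets, gives $\mathrm{err}^*_{\mathcal M}(x)=\Omega(\sigma^2\sum_ix_{G_i})$. Lemma C.2 and (9) give $\mathrm{err}^*_{\mathcal M}(x)=\Omega(\sigma^4\,\mathrm{opt}(W_J)/\log^3(2d))$. Adding these two bounds and applying (10) completes the proof. ∎
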